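\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Bin}{\mathrm{Bin}}

\title{On the Order and Margin of Lexical Invariant Functions on Multisets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiset function is lexical invariant if injectively renaming the elements never changes its output. Zhang showed that the most expressive such functions are the injective functions of the multiset of counts, which we call the profile. We study how far this characterization can be localized, by averaging a lexical invariant function of only $k$ of the $n$ elements. For example, $\{a,a,a,a,b,c\}$ and $\{a,a,a,b,b,b\}$ both contain six equal pairs, so they cannot be separated with $k=2$. We prove that almost all profiles are first identified at $k=n^{1/4+o(1)}$, and that $k=O((n\log n)^{1/3})$ identifies every profile. Above the threshold, we determine the best possible margin for almost all profiles, up to logarithmic factors in the exponent. It is $\exp(-\min\{n^{1/4},(\sqrt n\,(n-k)/k)^{1/4}\})$, which is superpolynomially small even for $k=n/2$. The same method shows that recovering a uniformly random profile from independently hashed half-samples takes $\exp(n^{1/8+o(1)})$ samples. In terms of the largest count $M$, the exponent is $M^{1/4}$ up to logarithms. This improves on the exponent $M^{1/3}$ from learning binomial mixtures, and it is optimal for $M\le n^{2/3}$.
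\end{abstract}

\section{Introduction}
When identifiers are anonymized by a hash that changes from one record to the next, a model can only use the pattern of equalities among the strings. Zhang~\cite{zhang} studies this requirement under the name lexical invariance, and characterizes the most expressive functions that meet it. On multisets they are the injective functions of the counts. On graphs they are the functions of the adjacency matrix $A$ and the difference matrix $D$ that are injective up to permutation, where $D_{ij}$ indicates whether nodes $i$ and $j$ have equal features. Both descriptions use the equality pattern of the whole input. A model may instead compare only $k$ elements at a time, and a data owner may release only subsamples, each under a new hash. We ask how large $k$ must be, and how well different inputs can then be separated.

Without invariance, averaging one-hot vectors separates any two multisets of size $n$ with $k=1$ and margin $1/n$. With invariance, we obtain the following for almost all multisets of counts. Here $\varepsilon>0$ is any fixed number.
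\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Number $k$ of elements compared at once & Best possible margin\\
\midrule
$k\le c\,n^{1/4}/\sqrt{\log n}$ & $0$\\
$C n^{1/4}\log n\le k\le\sqrt n$ & $\exp(-n^{1/4+o(1)})$\\
$\sqrt n\le k\le n-n^{1/2+\varepsilon}$ & $\exp\big(-(\sqrt n\,(n-k)/k)^{1/4+o(1)}\big)$\\
$k\ge n-\sqrt n$ & at least $\exp(-C\log^{5/2}n)$\\
\bottomrule
\end{tabular}
\end{center}
The impossibility results allow any width and any computation on the $k$ elements. We also prove matching worst-case bounds in terms of the largest count. For the worst case with unrestricted counts, our exponents do not match: they are $1/4$ and $1/3$ for the order, and $1/6$ and $1/5$ for the margin at $k=n/2$.

Averaging over $k$ elements is Janossy pooling~\cite{murphy}, which extends deep sets~\cite{zaheer}. Recent lower bounds for it concern the width~\cite{syed}. Our bounds on the order adapt classical tools, namely the pigeonhole argument for equal sums of powers~\cite{wright} and polynomials with a peak at an endpoint~\cite{bek,bcwz,kr}. The main contribution is the pair of matching bounds on the margin.

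The closest earlier result is due to Krishnamurthy, Mazumdar, McGregor and Pal~\cite[Theorems 8 and 9]{kmmp}, building on~\cite{dos,np}. They learn a mixture of distributions $\Bin(t,1/2)$ with $t\le M$ from $\exp(O(M^{1/3}\log^{2/3}n))$ independent draws, and show that the exponent $1/3$ is optimal. Their result has been applied to degree sequences~\cite{ggy}, and it gives the exponent $1/3$ for our problem too. A hashed subsample, however, contains exactly one draw from each component, in unknown order. Han and Niles-Weed~\cite{hnw} call such a distribution a permutation mixture and bound its distance from independent draws. We show that the dependence between the draws lowers the exponent to exactly $1/4$.

Throughout, $n$ is sufficiently large, logarithms are natural, and $c,C>0$ are absolute constants that may change between occurrences.

\section{Interaction Order Theory of Multisets}
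We begin with the functions under study. The \emph{profile} of a multiset of $n$ strings is the multiset of counts of its distinct strings. Profiles form the set $\Pn$ of integer partitions of $n$. Two multisets differ by an injective renaming exactly when their profiles agree~\cite[Theorem 2.2]{zhang}. Thus $\Pn$ lists the classes that a most expressive function must separate, and \emph{almost all} means a $1-o(1)$ fraction of $\Pn$.

\begin{definition}\textbf{(lexical invariant function of order $k$)}~
Let $1\le k\le n$. A function on multisets $x=\{x_1,\dots,x_n\}$ has \emph{order $k$} if
\[
f(x)=\rho\bigg(\binom nk^{-1}\sum_{I\subseteq[n],\,|I|=k}\phi(\{x_i:i\in I\})\bigg),
\]
where $\phi$ is a lexical invariant multiset function with values in $\mathbb R^d$. The dimension $d$ and the maps $\phi,\rho$ are otherwise arbitrary and may depend on $n$. Order $k$ \emph{identifies} $\lambda\in\Pn$ if some such $f$ takes a value on $\lambda$ that it takes on no other profile.
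\end{definition}

That is, $\phi$ reads a $k\times k$ principal submatrix of $D$. Requiring $\phi$ itself to be invariant matters, because otherwise the average could encode the entire input and leave all the work to $\rho$. For linear $\rho$ the requirement loses nothing, since we can average $\phi$ over the permutations of a vocabulary of $n$ strings. Multisets are graphs with $A=0$, so our worst-case impossibility results also hold for graph models that average over $k$-node submatrices of $(A,D)$.

\begin{theorem}\label{thm:order}
\begin{enumerate}
\item[(i)] Order $C\sqrt{M\log n}$ identifies every profile whose largest count is $M$.
\item[(ii)] There is a most expressive lexical invariant function of order at most $C(n\log n)^{1/3}$.
\item[(iii)] For almost all profiles, the least identifying order lies between $c\,n^{1/4}/\sqrt{\log n}$ and $Cn^{1/4}\log n$.
\end{enumerate}
\end{theorem}

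The reason for the exponent $1/4$ is that order $k$ sees only $k$ power sums of the counts. These hold about $k^2\log n$ bits, while a profile holds about $\sqrt n$ bits. In the example from the abstract, $4^2+1^2+1^2=3^2+3^2$.

We fix some notation for the whole paper. Pad every profile with zeros to $n$ entries. For distinct $\lambda,\mu\in\Pn$, let $\delta_t$ be the multiplicity of $t\ge0$ in $\mu$ minus its multiplicity in $\lambda$. Then $\sum_t\delta_t=0$ and $\sum_t|\delta_t|\le2n$. Put
\[
b=\min\{t:\delta_t\ne0\},\qquad
\kappa=\min\Big\{j\ge1:\sum_i\lambda_i^j\ne\sum_i\mu_i^j\Big\}.
\]
Some $\delta_t$ is negative, so $b$ is at most the largest count of $\lambda$. Also, for every polynomial $R$,
\begin{equation}\label{eq:test}
\sum_t\delta_tR(t)\ne0\quad\Longrightarrow\quad\kappa\le\deg R.
\end{equation}
Let $P_{\lambda,k}$ be the distribution of the profile of $k$ elements drawn without replacement, and let $\Delta_k(\lambda,\mu)$ be the total variation distance between $P_{\lambda,k}$ and $P_{\mu,k}$. The argument of $\rho$ is the expectation of $\phi$ under $P_{\lambda,k}$, and a one-hot $\phi$ returns $P_{\lambda,k}$ itself. Hence order $k$ identifies $\lambda$ exactly when $\Delta_k(\lambda,\mu)>0$ for all $\mu\ne\lambda$, and one function serves all such $\lambda$.

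\begin{lemma}\label{lem:power}
The distance $\Delta_k(\lambda,\mu)$ is nondecreasing in $k$. It is $0$ for $k<\kappa$, and at least $n^{-\kappa}$ for $k\ge\kappa$.
\end{lemma}
\begin{proof}
A smaller sample can be drawn from a larger one, which gives monotonicity. Write $(t)_j=t(t-1)\cdots(t-j+1)$. An ordered sample of size $k$ has a given equality pattern, with blocks of sizes $k_1,\dots,k_h$, with probability
\[
\frac1{(n)_k}\sum_{i_1,\dots,i_h\text{ distinct}}(\lambda_{i_1})_{k_1}\cdots(\lambda_{i_h})_{k_h}.
\]
This is a symmetric polynomial of degree $k$ in the counts, so it is determined by their first $k$ power sums. Thus $\Delta_k=0$ for $k<\kappa$, and $\kappa\le n$ because $\Delta_n=1$. A sample of size $\kappa$ is constant with probability $\sum_i\binom{\lambda_i}{\kappa}/\binom n\kappa$. The numerators for $\lambda$ and $\mu$ are different integers, so $\Delta_\kappa\ge n^{-\kappa}$.
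\end{proof}

The degree bound in the next lemma is known~\cite{bcwz}. We include a short proof.

\begin{lemma}\label{lem:peak}
For every integer $M\ge1$ there is a real polynomial $Q$ of degree at most $C\sqrt{M\log n}$ with $Q(0)=1$ and $|Q(t)|\le1/(4n)$ for $t=1,\dots,M$.
\end{lemma}
\begin{proof}
Let $h=\lceil\log 4n\rceil$. If $M\le h$, take $\prod_{i=1}^M(1-t/i)$. Otherwise let $\ell=\lceil e\sqrt{M/h}\rceil$, let $T_\ell$ be the Chebyshev polynomial, and set
\[
q(t)=\frac{M\,(1-T_\ell(1-2t/M))}{2\ell^2t},\qquad Q(t)=q(t)^h\prod_{i=1}^h(1-t/i).
\]
Since $T_\ell(1)=1$ and $T_\ell'(1)=\ell^2$, the function $q$ is a polynomial of degree $\ell-1$ with $q(0)=1$. On $(0,M]$ we have $0\le q(t)\le h/(e^2t)$. So $Q$ vanishes at $1,\dots,h$, and for integers $h<t\le M$,
\[
|Q(t)|\le\binom{t-1}{h}\Big(\frac h{e^2t}\Big)^h\le e^{-h}.
\]
The degree of $Q$ is $h\ell\le4\sqrt{Mh}$.
\end{proof}

For positive integers $a,W,K$, call two profiles \emph{$(a,W,K)$-equivalent} if they have the same entries outside the window $\{a,\dots,a+W-1\}$, and their entries inside the window have equal power sums of degrees $0,\dots,K$. Distinct equivalent profiles have $\kappa>K$.

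\begin{lemma}\label{lem:typical}
Almost all profiles have largest count at most $2\sqrt n\log n$. Moreover, there is an absolute $\gamma>0$ such that, for
\[
a=\lceil\sqrt n\rceil,\qquad \log^2n\le W\le a,\qquad K=\lfloor\gamma\sqrt{W/\log n}\rfloor,
\]
the number of $(a,W,K)$-equivalence classes is at most $e^{-cW}|\Pn|$. Consequently, almost every profile has a distinct equivalent profile for each such $W$ simultaneously.
\end{lemma}
\begin{proof}
We use the comparison with independent multiplicities from~\cite{fristedt}. Let $\theta=\pi/\sqrt{6n}$. Independently for each $t\ge1$, give $t$ multiplicity $j$ with probability $(1-e^{-\theta t})e^{-\theta tj}$. Every element of $\Pn$ then has probability $e^{-\theta n}/Z$, where
\[
\log Z=\sum_{j\ge1}\frac1{j(e^{\theta j}-1)}\le\frac{\pi^2}{6\theta}.
\]
The Hardy--Ramanujan formula $|\Pn|\sim e^{\pi\sqrt{2n/3}}/(4\sqrt3\,n)$~\cite{hr} gives $e^{\theta n}Z\le Cn|\Pn|$. So the uniform probability of any event is at most $Cn$ times its probability in the independent model. In that model a count above $2\sqrt n\log n$ occurs with probability at most $n^{-2\pi/\sqrt6}/(1-e^{-\theta})=O(n^{-2})$. This proves the first claim.

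The window lies below $3\sqrt n$, and $3\theta\sqrt n<4$. Hence, in the independent model, the entries in the window form any given multiset with probability at most $(1-e^{-4})^W=:e^{-\beta W}$. Consider the multisets in the window whose sum is at most $n$. Since $K\ge1$, their vectors of power sums of degrees $0,\dots,K$ take at most
\[
(n+1)^{1+K(K+1)/2}\le n^{4K^2}\le e^{4\gamma^2W}
\]
values. Choose one representative multiset for each value. Every class contains exactly one profile whose entries in the window form a representative. With $4\gamma^2=\beta/2$, these profiles make up at most a fraction $Cne^{-\beta W/2}\le e^{-cW}$ of $\Pn$. The same bound applies to profiles that are alone in their class, and its sum over $W\ge\log^2n$ is $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
By Lemma~\ref{lem:power}, it suffices to bound $\kappa$.

For (i), let $\lambda$ have largest count $M$ and let $\mu\ne\lambda$ be arbitrary. Then $b\le M$, and $\delta_t\ge0$ for $t>M$. With $Q$ from Lemma~\ref{lem:peak}, put
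\[
R(t)=Q(t-b)^2\ \text{ if }\delta_b>0,\qquad
R(t)=Q(t-b)^2\,\frac{M+1-t}{M+1-b}\ \text{ if }\delta_b<0.
\]
In $\sum_t\delta_tR(t)$, the term $t=b$ has absolute value at least $1$. The terms $b<t\le M$ have total absolute value at most $1/2$. Every term with $t>M$ is zero or has the sign of $\delta_b$. So the sum is nonzero, and \eqref{eq:test} applies.

For (ii), take any distinct $\lambda,\mu$, and take $Q$ for $M=\lceil n^{2/3}/\log^{1/3}n\rceil$. The set $U=\{u>b+M:\delta_u\ne0\}$ has at most $2n/M$ elements, because each profile sums to $n$. Put
\[
R(t)=Q(t-b)\prod_{u\in U}\frac{u-t}{u-b}.
\]
Then $R(b)=1$, $R$ vanishes on $U$, and $|R(t)|\le1/(4n)$ for integers $b<t\le b+M$. Hence $\kappa\le\deg Q+2n/M\le C(n\log n)^{1/3}$.

For (iii), the upper bound follows from (i) and the first claim of Lemma~\ref{lem:typical}. The lower bound is the last claim of that lemma with $W=a$.
\end{proof}

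\section{Margin Theory of Multisets}
We next measure how far apart a function of order $k$ can place different profiles.

\begin{definition}\textbf{(margin at order $k$)}~
The \emph{margin} of $\lambda\in\Pn$ at order $k$ is $\Delta_k(\lambda)=\min_{\mu\ne\lambda}\Delta_k(\lambda,\mu)$.
\end{definition}

Suppose that $\phi$ takes values in $[0,1]^d$ and that $\rho$ is real valued and $\Lambda$-Lipschitz in the maximum norm. Then the outputs on $\lambda$ and $\mu$ differ by at most $\Lambda\Delta_k(\lambda,\mu)$, and an indicator $\phi$ with a linear $\rho$ attains this. So $1/\Delta_k(\lambda,\mu)$ is the least Lipschitz constant with which a model of any width can put the two outputs at distance one.

For $1\le k<n$ and real $1\le M\le n$, write
\[
r=\frac{n-k}k,\qquad L(M)=\big(M\min\{M,r\}\big)^{1/4}.
\]
Our main theorem says that $L$ is the exponent of the margin.

\begin{theorem}\label{thm:margin}
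\begin{enumerate}
\item[(i)] If all counts of $\lambda$ are at most $M$, then for every $\mu\ne\lambda$ the distance $\Delta_k(\lambda,\mu)$ is either zero or at least $\exp(-C(1+L(M))\log^2n)$. It is nonzero when $k\ge C\sqrt{M\log n}$.
\item[(ii)] If $L=L(M)\ge C$ and $ML^2\le n$, then there are distinct $\lambda,\mu\in\Pn$ with all counts at most $M$ and $\Delta_k(\lambda,\mu)\le\exp(-cL/\sqrt{\log L})$.
\item[(iii)] Let $L_*=L(\sqrt n)=\min\{n^{1/4},(r\sqrt n)^{1/4}\}$. Almost every profile $\lambda$ satisfies, for all $Cn^{1/4}\log n\le k<n$ simultaneously,
\[
\exp\big(-C(1+L_*)\log^{5/2}n\big)\ \le\ \Delta_k(\lambda)\ \le\ n\exp\big(-cL_*/\sqrt{\log n}\big).
\]
\end{enumerate}
\end{theorem}

The condition $ML^2\le n$ holds for every $k$ when $M\le\sqrt n$, and for every $k\ge n/2$ when $M\le n^{2/3}$.

Informally, sampling blurs a count of size $M$ by about $\sqrt{Mr}$. A window of that length has room to match about $(Mr)^{1/4}$ power sums, and we will show that each matched power sum halves our bound on the distance. In the other direction, statistics of $j$ counts at once act as if the variance of the blur were divided by $j$, at a cost of $n^{O(j)}$.

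We prove both facts for independent sampling. Keep each element with probability $p\in(0,1)$, put $\omega=(1-p)/p$, and let $\tau_p(\lambda,\mu)$ be the total variation distance between the resulting profiles. A profile reveals the sample size, so $\tau_p=\sum_j\Pr[\Bin(n,p)=j]\,\Delta_j$, with $\Delta_0=0$. Monotonicity gives
\begin{equation}\label{eq:transfer}
\Delta_k\le2\tau_{k/n},\qquad \tau_p\le\Delta_k+\Pr[\Bin(n,p)>k].
\end{equation}
The first inequality uses the fact that $k$ is a median of $\Bin(n,k/n)$~\cite{kb}.

The next lemma is in the spirit of the moment matching bounds for sums of Bernoulli variables in~\cite{roos,dp}. Here the observation is an entire unordered tuple.

\begin{lemma}\label{lem:hide}
Let $\lambda,\mu$ be $(a,W,K)$-equivalent, with $m$ entries each in the window. If $W\le\sqrt{a\omega}/32$, then $\tau_p(\lambda,\mu)\le m2^{-K}$.
\end{lemma}
\begin{proof}
We work with power series in commuting variables $z_0,z_1,\dots$ whose coefficients are absolutely summable. They form a Banach algebra under the $\ell^1$ norm $\|\cdot\|$ of the coefficients. Let
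\[
B_t=\sum_y\Pr[\Bin(t,p)=y]\,z_y.
\]
A monomial records a multiset of counts, and $\prod_iB_{\lambda_i}$ is the distribution of the sampled profile. Let $u_1,\dots,u_m$ and $v_1,\dots,v_m$ be the entries of $\lambda$ and $\mu$ in the window. The other factors are common and have norm one, so
\[
2\tau_p\le\Big\|\prod_iB_{u_i}-\prod_iB_{v_i}\Big\|.
\]

\emph{Step 1: power sums of the factors.} We claim that for all $h\ge1$, with no assumption on $W$,
\begin{equation}\label{eq:powers}
\Big\|\sum_i\big(B_{u_i}^h-B_{v_i}^h\big)\Big\|\le2m\sum_{\ell>K}\bigg(eW\sqrt{\frac{2h}{\ell a\omega}}\bigg)^{\ell}.
\end{equation}
Let $E$ be the distribution on $\mathbb Z^h$ of $h$ independent Bernoulli($p$) variables, and multiply measures on $\mathbb Z^h$ by convolution. Forgetting the order of the coordinates is a linear map that does not increase the $\ell^1$ norm and sends $E^t$ to $B_t^h$. For $t$ in the window,
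\[
E^t=\sum_{\ell\ge0}\binom{t-a}{\ell}(E-1)^\ell E^a.
\]
The terms with $\ell\le K$ cancel in $\sum_i(E^{u_i}-E^{v_i})$, because the power sums match. For $\ell>K$, put $g=\lfloor a/\ell\rfloor$. Then $\|(E-1)^\ell E^a\|\le\|E^{g+1}-E^g\|^\ell$.

For any $g\ge0$, the likelihood ratio of $\Bin(g,p)$ to $\Bin(g+1,p)$ at $y$ is $(g+1-y)/((g+1)(1-p))$. Its variance under $\Bin(g+1,p)$, which is the $\chi^2$ divergence, equals $1/((g+1)\omega)$. Relative entropy is at most $\chi^2$ and adds over coordinates, so Pinsker's inequality gives
\begin{equation}\label{eq:step}
\|E^{g+1}-E^g\|\le\sqrt{\frac{2h}{(g+1)\omega}}.
\end{equation}
Now $g+1\ge a/\ell$ and $\binom{t-a}{\ell}\le(eW/\ell)^\ell$ yield \eqref{eq:powers}. Under the hypothesis on $W$, and since $e\sqrt2/32<1/8$, the right side of \eqref{eq:powers} is at most
\[
\eta=\tfrac27\,m\,8^{-K}\qquad\text{for all }h\le K.
\]

\emph{Step 2: removing a common component.} For fixed $y$, the probability $\Pr[\Bin(t,p)=y]$ is unimodal in $t$. Indeed, it vanishes for $t<y$, and afterwards its consecutive ratios $(1-p)(t+1)/(t+1-y)$ are nonincreasing. Let $S$ be the coefficientwise minimum of $B_a$ and $B_{a+W}$. Then $B_t-S$ has nonnegative coefficients for every $t$ in the window. We have $\|S\|=1-\alpha$, where \eqref{eq:step} with $h=1$ gives
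\[
\alpha=\tfrac12\|B_a-B_{a+W}\|\le\frac W2\sqrt{\frac2{a\omega}}<\frac1{33}.
\]
Put $U_t=(B_t-S)/(1-\alpha)$ and $\bar S=S/(1-\alpha)$. Then $\|U_t\|=\alpha/(1-\alpha)\le1/32$ and $\|\bar S\|=1$. With $e_j$ denoting the elementary symmetric polynomials,
\[
\prod_iB_{u_i}=(1-\alpha)^m\sum_{j=0}^me_j(U_{u_1},\dots,U_{u_m})\,\bar S^{\,m-j}.
\]
Subtract the same identity for $v$ and apply the triangle inequality. The series $e_j(U_{u_1},\dots,U_{u_m})$ is homogeneous of degree $j$, and norms add over different degrees. Therefore
\begin{equation}\label{eq:common}
2\tau_p\le(1-\alpha)^m\Big\|\prod_i(1+U_{u_i})-\prod_i(1+U_{v_i})\Big\|.
\end{equation}

\emph{Step 3: taking logarithms.} Since $\|U_t\|<1$, we have $\prod_i(1+U_{u_i})=e^H\prod_i(1+U_{v_i})$, where
\[
H=\sum_{h\ge1}\frac{(-1)^{h-1}}h\sum_i\big(U_{u_i}^h-U_{v_i}^h\big).
\]
Also $\|\prod_i(1+U_{v_i})\|\le(1-\alpha)^{-m}$, so \eqref{eq:common} gives $2\tau_p\le e^{\|H\|}-1$. For $h\le K$, expand $(B_t-S)^h$ by the binomial theorem. The terms $(-S)^h$ cancel, and Step 1 bounds the norm of the inner sum by $(2/(1-\alpha))^h\eta\le4^h\eta$. For $h>K$ that norm is at most $2m\,32^{-h}$. Hence
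\[
\|H\|\le\tfrac8{21}\,m\,2^{-K}+\tfrac2{31}\,m\,32^{-K}\le\tfrac12\,m\,2^{-K}.
\]
The lemma is trivial if $m2^{-K}\ge1$. Otherwise it follows from $e^x-1\le2x$ on $[0,1]$.
\end{proof}

For the converse, we evaluate a polynomial on a short arc, as in~\cite{be,dos,np,kmmp}. The new step is to reach the $j$th powers of the usual evaluation points through Newton's identities. For strings, statistics of several positions were used in a different way by Chase~\cite{chase}.

\begin{lemma}\label{lem:see}
Let $\lambda\ne\mu$, and let $j$ be a positive integer with $j^4\ge2\omega(1+\omega+b)$. Then $\tau_p(\lambda,\mu)\ge(4n)^{-6j}$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_p$ and $F(z)=\sum_t\delta_tz^t$. Let $|w|\le1$ and $z=1-p+pw$. The sampled counts $Y_i\sim\Bin(\lambda_i,p)$ are independent, so
\[
\mathbb E\,e_\ell(w^{Y_1},\dots,w^{Y_n})=e_\ell(z^{\lambda_1},\dots,z^{\lambda_n}).
\]
The random variable on the left depends only on the sampled profile and has modulus at most $n^\ell$. Thus the right side changes by at most $2n^\ell\tau$ when $\lambda$ is replaced by $\mu$.

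The power sums $s_h=\sum_iz^{h\lambda_i}$ satisfy $|s_h|\le n$ and Newton's identities
\[
s_h=\sum_{\ell=1}^{h-1}(-1)^{\ell-1}e_\ell s_{h-\ell}+(-1)^{h-1}he_h.
\]
Replacing $\lambda$ by $\mu$ changes $s_h$ by $F(z^h)$. Subtracting the two identities gives
\[
|F(z^h)|\le4hn^h\tau+\sum_{\ell=1}^{h-1}n^\ell|F(z^{h-\ell})|.
\]
Since $4h+\sum_{i=1}^{h-1}4^i\le4^h$, induction shows that
\begin{equation}\label{eq:newton}
|F(z^j)|\le(4n)^j\tau\qquad\text{whenever }|z-(1-p)|\le p.
\end{equation}

Let $\xi=1-\omega/j^4$. The hypothesis and $p=1/(1+\omega)$ give $1-\xi\le p/2$. For $z=\xi e^{iv}$ with $|v|\le j^{-2}$,
\begin{align*}
|z-(1-p)|^2-p^2&=-(1-\xi)\big(2p-(1-\xi)\big)+2(1-p)\xi(1-\cos v)\\
&\le-(1-\xi)p+(1-p)v^2\le0.
\end{align*}
So \eqref{eq:newton} bounds $F$ on the arc $\Gamma=\{\xi^je^{iv}:|v|\le1/j\}$, which is a fraction $1/(\pi j)$ of its circle.

Write $F(z)=z^bG(z)$. Then $|G(0)|\ge1$, and $|G|\le2n$ on the unit disc. By Jensen's formula, the mean of $\log|G|$ on the circle is nonnegative. Hence $\max_\Gamma|G|\ge(2n)^{-\pi j}$. Moreover, $\xi^{jb}\ge e^{-2\omega b/j^3}\ge e^{-j}$. Together these give $(4n)^j\tau\ge e^{-j}(2n)^{-\pi j}$, which implies the lemma.
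\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
We start with a bound for an arbitrary pair. With $J=1+(r(r+b))^{1/4}$, we claim that
\begin{equation}\label{eq:pair}
\Delta_k(\lambda,\mu)>0\quad\Longrightarrow\quad\Delta_k(\lambda,\mu)\ge\exp(-CJ\log^2n).
\end{equation}
Choose $p$ so that $\omega=4r$. Lemma~\ref{lem:see} applies with some $j\le CJ$. With $x=(n-k)/n$ we have $1+3p=4/(1+3x)$, so Markov's inequality gives
\[
\Pr[\Bin(n,p)\ge k]\le4^{-k}(1+3p)^n=e^{-n\psi(x)},\qquad \psi(x)=\log(1+3x)-x\log4.
\]
The function $\psi$ is concave, with $\psi(0)=\psi(1)=0$ and $\psi(1/2)>1/5$. So this probability is at most $\exp(-\frac25\min\{k,n-k\})$. By \eqref{eq:transfer}, there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:middle}
\min\{k,n-k\}\ge C_1J\log n\quad\Longrightarrow\quad\Delta_k\ge\exp(-CJ\log n).
\end{equation}
If $k<C_1J\log n$, then \eqref{eq:pair} follows from Lemma~\ref{lem:power}, since $\Delta_k>0$ forces $\kappa\le k$. The remaining case is $n-k<C_1J\log n\le k$. For every order $k\ge n/2$, the bound $b\le n$ gives $J\le3(n-k)^{1/4}$. So in this case $n-k\le(3C_1\log n)^{4/3}\le\log^2n$. At the order $k'=n-\lceil\log^2n\rceil\le k$, the value of $J$ is $O(\sqrt{\log n})$, and the hypothesis of \eqref{eq:middle} holds. Thus $\Delta_k\ge\Delta_{k'}\ge\exp(-C\log^{3/2}n)$, which completes \eqref{eq:pair}.

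For (i), we have $b\le M$, and $\kappa\le C\sqrt{M\log n}$ by Theorem~\ref{thm:order}. If $r\le M$, then $J\le1+2L(M)$ and \eqref{eq:pair} applies. If $r>M$, then $L(M)=\sqrt M$ and the bound $n^{-\kappa}$ of Lemma~\ref{lem:power} suffices.

For (ii), put $a=\lfloor M/2\rfloor$ and $W=\lfloor L^2/64\rfloor$. Since $L^2=\min\{M,\sqrt{Mr}\}$ and $L$ is large, we have $a\ge\max\{2,M/4\}$, $a+W\le M$ and $W\le\sqrt{ar}/32$. The power sums of degrees $0,\dots,K$ of a subset of $\{0,\dots,W-1\}$ take at most $(W+1)^{(K+1)(K+2)/2}$ values. This is less than $2^W$ for $K=\lfloor c\sqrt{W/\log W}\rfloor$, so two distinct subsets share these power sums. They still do after both are shifted by $a$. Their common sum is then at most $WM\le n$, and adding counts equal to $1$ completes them to $(a,W,K)$-equivalent profiles. For $p=k/n$ we have $\omega=r$. So \eqref{eq:transfer} and Lemma~\ref{lem:hide} give $\Delta_k\le2W2^{-K}\le\exp(-cL/\sqrt{\log L})$.

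For (iii), let $\lambda$ satisfy the conclusions of Lemma~\ref{lem:typical}. The lower bound is (i) with $M=2\sqrt n\log n$, because then $L(M)\le L_*\sqrt{2\log n}$. For the upper bound, put $a=\lceil\sqrt n\rceil$ and $W=\lfloor L_*^2/32\rfloor$, so that $W\le a$ and $W\le\sqrt{ar}/32$. If $W<\log^2n$, the claimed bound exceeds $1$. Otherwise $\lambda$ is $(a,W,K)$-equivalent to some $\mu\ne\lambda$, with $K=\lfloor\gamma\sqrt{W/\log n}\rfloor$. At most $\sqrt n$ entries lie in the window. Hence \eqref{eq:transfer} and Lemma~\ref{lem:hide} give $\Delta_k(\lambda)\le2\sqrt n\,2^{-K}$, as required.
\end{proof}

A most expressive function must separate all profiles, and this costs more than separating a typical one.

\begin{corollary}\label{cor:worst}
Let $V=\min\{n^{1/4},(nr)^{1/6}\}$ and $V'=\min\{n^{1/3},(nr)^{1/5}\}$. Then
\[
\exp(-CV'\log^2n)\ \le\ \min_{\lambda\in\Pn}\Delta_k(\lambda)\ \le\ C\exp\big(-cV/\sqrt{\log2V}\big).
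\]
The upper bound holds for all $k<n$, and the lower bound for $C(n\log n)^{1/3}\le k<n$. In particular, all margins are at least $\exp(-\log^{O(1)}n)$ if and only if $n-k\le\log^{O(1)}n$.
\end{corollary}
\begin{proof}
Note that $nr\ge n-k\ge1$. For the upper bound, take $M=\max\{\sqrt n,(n^2/r)^{1/3}\}\le n$. Then $L(M)=V$ and $MV^2=n$. So Theorem~\ref{thm:margin}(ii) applies, unless $V$ is bounded, in which case the claim is trivial.

For the lower bound, Theorem~\ref{thm:order}(ii) shows that all distances are positive. If $r\ge n^{2/3}$, use $\Delta_k\ge n^{-\kappa}$ and $\kappa\le C(n\log n)^{1/3}$. Otherwise $V'=(nr)^{1/5}$ and $r^2\le V'^4$. If $b\le n/V'$, then $rb\le V'^4$, so $J\le3V'$ and \eqref{eq:pair} applies. If $b>n/V'$, then fewer than $2V'$ of the $\delta_t$ are nonzero. Taking $R(t)=\prod_{u>b,\ \delta_u\ne0}(t-u)$ in \eqref{eq:test} gives $\kappa<2V'$, and Lemma~\ref{lem:power} applies.

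The last assertion follows from $V\ge(n-k)^{1/6}$, and from $V'\le(2(n-k))^{1/5}$ for $k\ge n/2$.
\end{proof}

\section{Reconstruction from Hashed Subsamples}
Finally, we return to anonymized data and remove all restrictions on the model.

\begin{definition}\textbf{(hashed trace)}~
A \emph{hashed trace} of $\lambda\in\Pn$ is the profile obtained by keeping each element independently with probability $1/2$. An estimator receives $n$ and a number of independent hashed traces, and outputs a guess for $\lambda$.
\end{definition}

A hashed trace is what a subsample reveals when it is released under a fresh, uniformly random renaming. If all subsamples used the same hash, averaging the count of each string would recover a profile with largest count $M$ from $O(M\log n)$ of them.

\begin{theorem}\label{thm:trace}
\begin{enumerate}
\item[(i)] Every profile with counts at most $M$ can be recovered with probability $1-o(1)$ from $\exp(CM^{1/4}\log n)$ hashed traces. For $C\le M\le n^{2/3}$, recovering each such profile with probability $2/3$ requires $\exp(cM^{1/4}/\sqrt{\log M})$ hashed traces.
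\item[(ii)] A uniformly random $\lambda\in\Pn$ can be recovered with probability $1-o(1)$ from $\exp(Cn^{1/8}\log^{5/4}n)$ hashed traces. With at most $\exp(cn^{1/8}/\sqrt{\log n})$ hashed traces, every estimator succeeds with probability $o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove sufficiency. Here $\omega=1$. If the counts of $\lambda$ are at most $M$, Lemma~\ref{lem:see} gives $\tau_{1/2}(\lambda,\mu)\ge\epsilon:=\exp(-CM^{1/4}\log n)$ for all $\mu\ne\lambda$. For each pair of profiles, fix an event attaining their total variation distance. Declare as winner the profile under which the probability of this event is closer to its empirical frequency, and output a profile that wins all its comparisons. By Hoeffding's inequality, with $N$ traces the true profile fails a given comparison with probability at most $2e^{-N\epsilon^2/2}$. Since $|\Pn|\le2^n$, it suffices to take $N=\lceil4n/\epsilon^2\rceil$. For (ii), use $M=2\sqrt n\log n$ and Lemma~\ref{lem:typical}.

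We now prove necessity. For (i), apply the construction in the proof of Theorem~\ref{thm:margin}(ii) with $r$ replaced by $1$ and $L=M^{1/4}$. It gives two profiles with $\tau_{1/2}\le\exp(-cM^{1/4}/\sqrt{\log M})$. The distributions of $N$ traces are within $N\tau_{1/2}$ of each other, so $N\ge1/(3\tau_{1/2})$.

For (ii), use the equivalence of Lemma~\ref{lem:typical} with $W=\lfloor n^{1/4}/32\rfloor$. By Lemma~\ref{lem:hide}, the distributions of $N$ traces for two members of a class $\mathcal C$ are within $N\sqrt n\,2^{-K}$ of each other. Comparing all members with one fixed member gives
\[
\sum_{\lambda\in\mathcal C}\Pr\nolimits_\lambda[\text{the output is }\lambda]\le1+|\mathcal C|\,N\sqrt n\,2^{-K}.
\]
Summing over classes bounds the success probability by $e^{-cW}+N\sqrt n\,2^{-K}$. Since $K=\Theta(n^{1/8}/\sqrt{\log n})$, this is $o(1)$ for the stated $N$.
\end{proof}

The use of several counts at once in Lemma~\ref{lem:see} is necessary. Apply Lemma~\ref{lem:typical} with $W=\lfloor n^{1/3}/\log n\rfloor$, so that $K=\Theta(n^{1/6}/\log n)$ and $W/\sqrt{Ka}=o(1)$. By \eqref{eq:powers} with $h=1$, almost every $\lambda$ then has a partner $\mu\ne\lambda$ such that
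\[
\Big|\,\mathbb E_\lambda\sum_i\varphi(Y_i)-\mathbb E_\mu\sum_i\varphi(Y_i)\Big|\le\exp(-cn^{1/6}/\log n)\qquad\text{for all }\varphi\text{ with }|\varphi|\le1,
\]
where the $Y_i$ are the counts in a hashed trace. These sums are the pooled features of the DeepCount model of~\cite{zhang}. Averaging them across traces therefore gives a margin of at most $\exp(-n^{1/6-o(1)})$. Applying a bounded nonlinear readout to each trace before averaging attains the optimal margin $\exp(-n^{1/8+o(1)})$.

\end{document}
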